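# The Reliability Function of the Voronoi Modulo-Lattice Channel at Low SNR and at Zero Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulo-lattice transformation of the additive white Gaussian noise (AWGN) channel attains the random coding exponent. Swannack, Erez and Wornell conjectured that it cannot attain the expurgated exponent, and asked whether a nonlinear receiver could. We study these questions for Voronoi shaping, with the error probability averaged over the dither. The conjecture is proved at every signal-to-noise ratio (SNR), for every sequence of shaping lattices that is good for covering. For smooth shaping lattices, a class that contains almost every sequence of random lattices, we obtain exact results that hold for arbitrary receivers. When SNR ≤ 8/3, the reliability function equals the random coding exponent at every rate. At higher SNR the zero-rate exponent is SNR/8 + ½ log(4/3). For such lattices the known lower bound is exact at all rates and all SNRs if Minkowski's sphere-packing bound is exponentially tight. Under a mild minimum-distance condition, the converse implication also holds.

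## I. Introduction

Shannon [1] determined the reliability function of the AWGN channel above the critical rate and in the limit of zero rate. Barg and McGregor [2] and Burnashev [3] showed that the random coding exponent remains exact on an interval below the critical rate. At lower rates, the best known codes are obtained by expurgation, and their optimality is open.

Erez and Zamir [4] used dithering, Voronoi shaping and linear scaling to convert the AWGN channel into a modulo-lattice (mod-$\Lambda$) channel with the same capacity. Liu, Moulin and Koetter [5] proved that a suitable scaling also preserves the random coding exponent. Swannack, Erez and Wornell [6] explained this geometrically and derived a low-rate bound, which falls short of the AWGN expurgated exponent. They conjectured that maximum-likelihood (ML) decoding cannot close this gap, and suggested that a nonlinear receiver might.

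Settling these questions requires a converse that holds for every code and is stronger than the converses for the AWGN channel. We know of no earlier bound of this kind. The converse of Domb, Zamir and Feder [7] concerns ensemble averages. The dirty-paper exponents of Tamir and Merhav [8] concern random binning codes.

We prove the conjecture at every SNR, for all shaping lattices that are good for covering. For smooth lattices, in which large balls contain about the expected number of points, we find the entire reliability function when $\mathrm{SNR}\le 8/3$ (about 4.3 dB). In that range neither expurgation nor a nonlinear receiver improves on random coding at any rate. For the same lattices we find the zero-rate exponent at every SNR. We also tie the remaining range to the exponential order of the sphere-packing density. All results concern Voronoi shaping and the error probability averaged over the dither.

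The underlying reason is geometric. A spherical code can be expurgated so that no two codewords are close. A coset of a covering lattice comes close to every point, so any two cosets have close pairs, and the dither exposes those pairs with a probability that the code cannot reduce.

The main difficulty is to add up these error events. The straight-line bound [9] splits the block in two, which destroys the lattice structure. Burnashev [3] obtained an additive bound for spherical codes from an extremal point of the distance distribution. Like him, we first reduce the error probability to the volume of a multiply covered set. We then bound that volume by a different method, based on Costa's entropy power inequality [10].

## II. The Mod-$\Lambda$ Channel and Its Error Exponents

Logarithms are natural. The power is $1$ and the noise variance is $\sigma^2=1/\mathrm{SNR}$. In $\mathbb R^n$ we write $\langle x,y\rangle=\frac1n\sum x_iy_i$ and $|x|^2=\langle x,x\rangle$, and measure all distances in this norm. Volume is scaled so that the ball $B(x,t)$ has volume $t^n$.

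The symbols $\dot\le$, $\dot\ge$, $\doteq$ allow a factor $e^{o(n)}$, and "whp" means with probability $1-o(1)$. These estimates are uniform over codes and points. The vectors $G,G'$ are standard Gaussian and independent of everything else.

Let $\Lambda=\Lambda_n$ be a lattice with Voronoi region $\mathcal V$. A code is a list $v_1,\dots,v_M$. The dither $U$ is uniform on $\mathcal V$ and known at both ends. Message $m$ produces
$$X_m=[v_m-U]\bmod\Lambda,\qquad Y=X_m+Z,\qquad Z\sim N(0,\sigma^2I).$$
A *mod-$\Lambda$ receiver* is any function of $[\alpha Y+U]\bmod\Lambda$, where $\alpha\in(0,1]$ may depend on $n$. An *arbitrary receiver* is any function of $(Y,U)$. This includes every nonlinear estimator.

The error probability $P_e$ is averaged over the message, dither and noise. Let $E_\Lambda(R)$ be the upper limit of $-\frac1n\log P_e$ for the best code with $M=\lceil e^{nR}\rceil$ and the best mod-$\Lambda$ receiver. Let $E_\Lambda^+(R)\ge E_\Lambda(R)$ be the same quantity for arbitrary receivers.

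The sequence $\{\Lambda_n\}$ is *good for covering* if $\operatorname{vol}\mathcal V\doteq1$ and its covering radius tends to $1$. Such a sequence is also good for quantization, so this is the class considered in [6].

We call the sequence *smooth* if, for each fixed $t>1$,
$$|\Lambda_n\cap B(x,t)|\doteq t^n\quad\text{uniformly in }x. \tag{1}$$
A smooth sequence is good for covering. Moreover, each ball of radius $1+o(1)$ contains at most $e^{o(n)}$ of its points.

Smoothness is typical. Draw $\Lambda_n$ from the Haar–Siegel measure with $\operatorname{vol}\mathcal V=1$. By Ordentlich, Regev and Weiss [11, Thm. 1.3], there is an absolute constant $C_0$ such that the following holds with probability at least $1-n^{-2}$: every ball of volume $w> C_0n^{16}$ contains between $w/2$ and $3w/2$ lattice points. Hence almost every such sequence is smooth. By Siegel's mean value theorem, its minimum distance is also bounded away from zero.

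Define $c\in(0,1)$ by $\mathrm{SNR}=4c/(1-c^2)$. The critical distance and critical rate are
$$d_{\rm crit}=\sqrt{2(1-c)},\qquad R_{\rm crit}=-\tfrac12\log(1-c).$$
Thus $d_{\rm crit}\ge1$ exactly when $\mathrm{SNR}\le8/3$. The random coding exponent $E_r$ equals the sphere-packing exponent between $R_{\rm crit}$ and the capacity $C$, and
$$E_r(R)=\frac{c}{1+c}-\frac12\log(1-c^2)-R,\qquad R\le R_{\rm crit}.$$
The AWGN expurgated exponent tends to $\mathrm{SNR}/4$ as $R\to0$.

Put
$$F(t)=\frac{\mathrm{SNR}}8t^2-\frac12\log\Big(1-\frac{t^2}4\Big),\qquad d_R=\max\{d_{\rm crit},e^{-R}\}.$$
For lattices that are good for covering, [5] and [6] give $E_\Lambda(R)\ge E_*(R)$, where
$$E_*(R)=\begin{cases}F(d_R)-\log d_R-R,&R\le R_{\rm crit},\\ E_r(R),&R_{\rm crit}\le R<C.\end{cases}\tag{2}$$
Appendix A verifies the first line. Note that $E_*(R)=E_r(R)$ whenever $d_R=d_{\rm crit}$.

Given the dither, the code has power at most $1+o(1)$. Shannon's sphere-packing bound therefore gives $E_\Lambda^+(R)\le E_*(R)$ for $R\ge R_{\rm crit}$. Our results address the lower rates.

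**Theorem 1.** *Let $\{\Lambda_n\}$ be smooth.*

*(a) If $\mathrm{SNR}\le8/3$, then $E_\Lambda(R)=E^+_\Lambda(R)=E_r(R)$ for all $0<R<C$.*

*(b) For every SNR,*
$$E_\Lambda(0^+)=E_\Lambda^+(0^+)=\begin{cases}\dfrac{c}{1+c}-\dfrac12\log(1-c^2),&\mathrm{SNR}\le8/3,\\[2mm] \dfrac{\mathrm{SNR}}8+\dfrac12\log\dfrac43,&\mathrm{SNR}\ge8/3.\end{cases}$$

Let $\Delta_n\ge2^{-n}$ be the optimal sphere-packing density in $\mathbb R^n$.

**Theorem 2.** *Let $\{\Lambda_n\}$ be smooth. If $\Delta_n\doteq2^{-n}$, then $E_\Lambda(R)=E_\Lambda^+(R)=E_*(R)$ for every SNR and all $0<R<C$. If instead $\limsup\Delta_n^{1/n}>1/2$, and the minimum distance of $\Lambda_n$ is bounded away from zero, then $E_\Lambda(R)>E_*(R)$ for some $R$ and SNR.*

The conjecture of [6] does not require smoothness.

**Theorem 3.** *For every SNR there is $\kappa>0$ such that, for every sequence $\{\Lambda_n\}$ that is good for covering,*
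$$E_\Lambda(R)\le \mathrm{SNR}/4-\kappa\qquad\text{for all }R>0.$$
*In particular, the mod-$\Lambda$ channel misses the expurgated exponent on an interval of positive rates.*

## III. A Geometric Bound for Arbitrary Receivers

In Sections III–V the lattices are smooth. Given a code and a radius $r<1$, let $S_m(r)$ be the set of $x\in B(0,r)$ such that $v_m+x$ is within distance $r$ of $\Lambda+v_l$ for some $l\ne m$. Define the *overlap fraction*
$$\Omega(r)=\frac1{Mr^n}\sum_m\operatorname{vol}S_m(r).$$
We show that overlap causes errors even when the receiver knows $(Y,U)$. The first step is to see what the encoder does when the dither is a random displacement of a given point.

**Lemma 1.** *Fix $r,b>0$ with $r^2+b^2<1$. Let $p$ be within distance $r$ of a coset $L$ of $\Lambda$, and let $g$ be uniform on $B(0,b)$. Then whp the point $\lambda\in L$ nearest to $p+g$ satisfies $|\lambda-p|\le r+o(1)$ and $\langle\lambda-p,g\rangle=o(1)$.*

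*Proof.* Fix $r_1$ with $r^2+b^2<r_1^2<1$. The point $\lambda_0\in L$ nearest to $p$ is whp within $r_1$ of $p+g$.

Consider $\lambda'\in L$ with $t=|\lambda'-p|\ge1$. If $B(p,b)\cap B(\lambda',r_1)$ is nonempty, then $t\le2$ and the triangle with sides $b,r_1,t$ has acute angles adjacent to the side $t$. The intersection then lies in a ball whose radius is the altitude of this triangle, which is at most $br_1/t$. So $\lambda'$ is within $r_1$ of $p+g$ with probability at most $(r_1/t)^n$. Summing over shells of width $1/n$ and using (1), the total probability is $\dot\le r_1^n$.

Thus $|\lambda-p|<1$ whp. Only $e^{o(n)}$ points of $L$ are this close to $p$, and whp all of them satisfy $\langle\lambda'-p,g\rangle=o(1)$. Now compare the distances from $p+g$ to $\lambda$ and to $\lambda_0$. ∎

For $0<r<1$ and $A>0$, define
$$\mathcal E(r,A)=\frac{1+A^2-2A\sqrt{1-r^2}}{2\sigma^2}-\frac12-\log\frac{Ar}{\sigma}.$$

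**Lemma 2.** *For fixed $r$ and $A$, every code and every receiver satisfy*
$$P_e\ \dot\ge\ \Omega(r)\,e^{-n\mathcal E(r,A)}.$$

*Proof.* Regard the dither as a point $s$ of the torus $\mathbb R^n/\Lambda$. Message $m$ is sent as $x_m=\lambda-s$, where $\lambda$ is the point of $\Lambda+v_m$ nearest to $s$. The joint density of the dither and the output is
$$f_m(s,y)\doteq\sigma^{-n}\exp\Big(\frac n2-\frac{n|y-x_m|^2}{2\sigma^2}\Big).$$
Every receiver has $MP_e\ge\int(\sum_mf_m-\max_mf_m)$.

Fix $b<\sqrt{1-r^2}$ and substitute
$$s=p+g,\qquad y=-(A/b)g,$$
with $p$ in the torus and $g\in B(0,b)$. The Jacobian is $(A/b)^n$.

Let $N(p)$ count the indices $m$ for which $\Lambda+v_m$ is within $r$ of $p$. For each such $m$, Lemma 1 gives, whp over $g$,
$$|y-x_m|^2=|(1-A/b)g-(\lambda-p)|^2\le(A-b)^2+r^2+o(1).$$
On this event $f_m\ge f_*$, for a common threshold
$$f_*\doteq\sigma^{-n}\exp\Big(\frac n2-\frac{n((A-b)^2+r^2)}{2\sigma^2}\Big).$$
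If $N(p)\ge2$, the average of $\sum f_m-\max f_m$ over $g$ is therefore at least $f_*(\frac34N(p)-1)\ge f_*N(p)/4$. Hence
$$MP_e\ge\frac{f_*A^n}4\int_{N(p)\ge2}N(p)\,dp.$$
The projection of $B(v_m,r)$ to the torus is at most $e^{o(n)}$-to-one. So the last integral is $\dot\ge Mr^n\Omega(r)$. Let $b\uparrow\sqrt{1-r^2}$. ∎

**Corollary 1.** *Fix $0<t<2$. If two cosets are within distance $t$, the code formed by these two has $P_e\ \dot\ge\ e^{-nF(t)}$.*

*Proof.* Put $b_t^2=1-t^2/4$, $A^2=b_t^2+\sigma^2$, $\beta=b_t\sigma/A$ and $r^2=t^2/4+\beta^2$. Two balls of radius $r$ at distance at most $t$ intersect in volume $\dot\ge\beta^n$. Thus $\Omega(r)\ \dot\ge\ (\beta/r)^n$. Since $A\sqrt{1-r^2}=b_t^2$, we have $\mathcal E(r,A)-\log(\beta/r)=F(t)$. ∎

## IV. From Neighbors to Overlap

An *edge* is a triple $e=(m,j,w)$ with $m\ne j$ and $w\in\Lambda+v_j-v_m$. Its length is $|w|$ and its reverse is $\bar e=(j,m,-w)$.

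Suppose that $e^{nH}$ edges of length $d$ leave each index. If the corresponding intersections of balls were disjoint, the overlap fraction at radius $d/\sqrt2$ would be $(e^{2H}/2)^{n/2}$. The intersections may pile up, however. The next result shows that, when they do, a comparable overlap is already present at a smaller radius.

**Proposition 1.** *Fix $0<d<\sqrt2$ and put*
$$q=\max\{d^2-1,0\},\qquad k=\frac{1-q}{1+q}.$$
*Let $M\doteq e^{nR}$ and $1+q\le e^{2H}\le2$. If $d>1$, assume that $H=R+\log d$.*

*Suppose $\mathfrak E$ is a set of edges of length at most $d+o(1)$ that is closed under reversal. Suppose also that $|\mathfrak E|\ \dot\ge\ Me^{nH}$ and that $\dot\le e^{nH}$ of its edges leave each index.*

*Let $\varepsilon>0$ be small, with $(1-q)/\varepsilon$ an integer. For all large $n$ there is $z\in[0,\min\{k,\frac12\}]$, in a finite set independent of $n$, such that*
$$\Omega(r)\ge\Big[\frac{e^{2H}}2\Big(1-z\frac{k-z}{k+z}\Big)-O(\varepsilon)\Big]^{n/2},\qquad r^2=\frac{d^2}2(1-z)+2\varepsilon.$$

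*Proof.* At a polynomial cost in $|\mathfrak E|$, we may assume that all edge lengths agree to within $1/n$.

*Step 1: a noise threshold for each edge.* A *rival* of $e=(m,j,w)$ is a vector $u=w+w'$ with $(j,l,w')\in\mathfrak E$ and $l\ne m$. It lies in $\Lambda+v_l-v_m$. Since $|w'|=|w|+o(1)$,
$$|u|^2-2\langle w,u\rangle=o(1).\tag{3}$$
Define
$$g_e(\tau)=\mathbb E\min_{u}\big(|u|^2-2d\sqrt\tau\,\langle G,u\rangle\big),$$
where the minimum is over rivals and equals $+\infty$ if there are none.

As a function of $\sqrt\tau$, this expression is concave and even, so $g_e$ is nonincreasing. When rivals exist, the minimum is a Lipschitz function of $G$ with bounded constant. By Gaussian concentration [12], it equals $g_e(\tau)+o(1)$ whp.

Let $\tau_e$ be the least point of the grid $\{q+\varepsilon,q+2\varepsilon,\dots,1\}$ at which $g_e<\varepsilon$. Put $\tau_e=1$ if there is no such point.

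At least half of the edges satisfy $\tau_e\le\tau_{\bar e}$. Among these, choose a set $\mathfrak E'$ with $|\mathfrak E'|\ge\varepsilon|\mathfrak E|/2$ on which $\tau_{\bar e}$ takes a common value $\tau$. Every $e\in\mathfrak E'$ satisfies
$$g_e(\tau)<\varepsilon\ \text{ if }\tau<1,\qquad g_{\bar e}(\tau-\varepsilon)\ge\varepsilon\ \text{ if }\tau>q+\varepsilon.\tag{4}$$

*Step 2: the information in a noisy edge.* Let $(m,j,W)$ be uniform on $\mathfrak E'$. Write $\mathsf H$ for discrete entropy, and set
$$Y_s=\sqrt s\,W/d+G,\qquad \mathcal N(s)=\exp\big(\tfrac2n I(W;Y_s\mid m)\big).$$
Costa's inequality [10] says that the entropy power of $W+\sqrt t\,G$ is concave in $t$. By scaling, the entropy power of $Y_s$ is concave in $s$ for each fixed $m$. The function $\mathcal N$ is the weighted geometric mean of these entropy powers. It is therefore concave and nondecreasing.

The estimate $d\sqrt s\,Y_s/(1+s)$ of $W$ has squared error at most $d^2/(1+s)+o(1)$ whp. For $s\ge q$, this places $W$ in a ball of radius $1+o(1)$. Such a ball contains at most $e^{o(n)}$ points of any one coset. Fano's inequality for lists gives
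$$\mathsf H(W\mid Y_s,m,j)=o(n),\qquad s\ge q.\tag{5}$$
If $d>1$, it follows that
$$I(W;Y_q\mid m)\ge I(W;Y_q\mid m,j)\ge\log|\mathfrak E'|-2\log M-o(n)\ge n\log d-o(n).$$
Consequently
$$\mathcal N(q)\ge1+q-o(1).\tag{6}$$
This also holds, trivially, when $q=0$.

Now suppose $\tau>q+\varepsilon$. Given $m$, decode $W+d\sqrt{\tau-\varepsilon}\,G$ to the nearest edge of $\mathfrak E$ leaving $m$. The edges with a wrong second index correspond exactly to the rivals of $\bar e$. By (4), the decoder finds $j$ whp. Together with (5) and $\mathsf H(j,W\mid m)\ge nH-o(n)$, this gives
$$\mathcal N\big(1/(\tau-\varepsilon)\big)\ge e^{2H}-o(1).\tag{7}$$

Interpolating between (6) and (7) by concavity yields
$$\mathcal N(\tau)\ge(1-\theta)(1+q)+\theta e^{2H}-O(\varepsilon),\qquad\theta=\frac{\tau(\tau-q)}{1-\tau q}.$$
If $\tau=q+\varepsilon$, the same bound follows from (6) and monotonicity, because then $\theta=O(\varepsilon)$.

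Put $z_0=(1-\tau)/(1+\tau)\in[0,k]$. Then $(\tau-q)/(1-\tau q)=(k-z_0)/(k+z_0)$. Using $e^{2H}\le2$, we obtain
$$\frac{\mathcal N(\tau)}{1+\tau}\ge\frac{e^{2H}}2\cdot\frac{1+q+(1-q)\theta}{1+\tau}-O(\varepsilon)=\frac{e^{2H}}2\Big(1-z_0\frac{k-z_0}{k+z_0}\Big)-O(\varepsilon).\tag{8}$$
Let $z=\min\{z_0,\frac12\}$. The function $x(k-x)/(k+x)$ decreases for $x\ge(\sqrt2-1)k$. Hence (8) remains true with $z$ in place of $z_0$. Denote the resulting lower bound by $\Phi\le1$.

*Step 3: a random point of the overlap.* Put
$$r_0^2=\frac{d^2\tau}{1+\tau}=\frac{d^2}2(1-z_0),\qquad r_1^2=\frac{d^2}2(1-z)\ge r_0^2,$$
and
$$P_0=\frac{\tau W+d\sqrt\tau\,G}{1+\tau},\qquad P=P_0+\sqrt{r_1^2-r_0^2}\;G'.$$
Then $|P|^2\le r_1^2+o(1)$ whp.

If $\tau=1$, then also $|P-W|^2\le r_1^2+o(1)$ whp. If $\tau<1$, then by (4) there is whp a rival $u$ with $|u|^2-2d\sqrt\tau\langle G,u\rangle\le\varepsilon+o(1)$. Combining this inequality with (3), with weights $1/(1+\tau)$ and $\tau/(1+\tau)$, gives
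$$|P_0-u|^2\le|P_0|^2+\varepsilon+o(1).$$
The vector $G'$ is independent of $u$. So in either case $P\in S_m(r)$ whp, where $r^2=r_1^2+2\varepsilon$.

*Step 4: its entropy.* The vector $P_0$ is a multiple of $Y_\tau$. Its conditional entropy power given $m$ is $r_0^2\mathcal N(\tau)/(1+\tau)\ge r_0^2\Phi$. By the entropy power inequality, the conditional entropy power of $P$ is at least
$$r_0^2\Phi+r_1^2-r_0^2\ge r_1^2\Phi.$$
The bound on the number of edges leaving each index gives $\mathsf H(m)\ge\log M-o(n)$.

On the other hand, the joint entropy of $(m,P)$, taken with respect to our volume, is at most $\log\sum_m\operatorname{vol}S_m(r)+o(n)$. Indeed, the event $P\notin S_m(r)$ has probability $o(1)$, and it contributes $o(n)$ because $\mathbb E|P|^2$ is bounded. Therefore
$$\sum_m\operatorname{vol}S_m(r)\ \dot\ge\ M(r_1^2\Phi)^{n/2},$$
which proves the proposition. ∎

## V. Error Exponents for Smooth Lattices

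Apply Proposition 1 with $d=d_{\rm crit}$, and Lemma 2 with $A=(1+c)/(2\sqrt c)$. For $r^2=(1-c)(1-z)$, substitution gives
$$\mathcal E(r,A)=E_r(R_{\rm crit})-\frac12\log(1-z)-\frac{2z}{1+\sqrt{1+z(1-c)/c}}.$$
Here $k=\min\{c/(1-c),1\}$, so $(1-c)/c\le1/k$. Appendix B shows that
$$-\frac12\log(1-z)-\frac12\log\Big(1-z\frac{k-z}{k+z}\Big)\le\frac{2z}{1+\sqrt{1+z/k}}\tag{9}$$
for $0<k\le1$ and $0\le z\le\min\{k,\frac12\}$. In words, the gain from the smaller radius always pays for the lost overlap.

Letting $\varepsilon\to0$, we conclude that under the hypotheses of Proposition 1,
$$-\frac1n\log P_e\le E_r(R_{\rm crit})+\frac12\log2-H+o(1).\tag{10}$$
When $H=R+\log d_{\rm crit}$, the right side is $E_r(R)+o(1)$.

*Proof of Theorem 1.* Let $0<R\le R_{\rm crit}$, and take any code.

If $\mathrm{SNR}<8/3$, then $d_{\rm crit}>1$. By (1), each pair of indices is joined by $\doteq d_{\rm crit}^n$ edges of length at most $d_{\rm crit}$. If $\mathrm{SNR}=8/3$, then $d_{\rm crit}=1$. Each pair is then joined by between $1$ and $e^{o(n)}$ edges no longer than the covering radius.

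In both cases Proposition 1 applies with $H=R+\log d_{\rm crit}$. Now (10) and (2) prove part (a), and with it part (b) for $\mathrm{SNR}\le8/3$.

For larger SNR, take the two codewords with the smallest conditional error probabilities. Each of these is at most $2P_e$. The two cosets are within distance $1+o(1)$, so Corollary 1 gives $E_\Lambda^+(R)\le F(1)$. By (2), $E_\Lambda(0^+)\ge F(1)$. ∎

*Proof of Theorem 2.* Suppose first that $\Delta_n\doteq2^{-n}$. By Theorem 1 we may assume $d_{\rm crit}<1$.

Fix $t\le1$. Any $M'$ cosets at mutual distances greater than $t$ satisfy
$$M'\ \dot\le\ t^{-n}.\tag{11}$$
To see this, note that each point of their union has at most $e^{o(n)}$ others within distance $t$. A maximal $t$-separated subset therefore gives a sphere packing of density $\dot\ge M'(t/2)^n$.

If $R\le-\log d_{\rm crit}$, apply (11) to the half of the code with the smallest error probabilities. It contains two cosets within distance $e^{-R}+o(1)$. Corollary 1 gives $E_\Lambda^+(R)\le F(e^{-R})=E_*(R)$.

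If $-\log d_{\rm crit}<R\le R_{\rm crit}$, fix $0<H<R+\log d_{\rm crit}$. Join two indices when their cosets are within distance $d_{\rm crit}$. Take a maximal subgraph whose degrees are at most $D=\lceil e^{nH}\rceil$.

Suppose that half of the vertices had degree less than $D$ in this subgraph. By maximality, all edges among those vertices would be present in it. They would then contain an independent set of size at least $M/(2D)$, contrary to (11). The subgraph therefore supplies the edges required by Proposition 1. Apply (10) and let $H\uparrow R+\log d_{\rm crit}$.

Now suppose that $\Delta_n\ge\rho^n$ for infinitely many $n$, with $\rho>1/2$, and that $\Lambda_n$ has minimum distance at least $\mu>0$. Choose $\eta>0$ and $\gamma$ with $1<\gamma<2\rho(1-\eta)$. Choose $R$ so large that $t=\gamma e^{-R}\le\eta\mu$.

For infinitely many $n$, some translate of a packing with minimum distance $t$ has at least $e^{nR}$ points in $(1-\eta)\mathcal V$. Distinct lattice translates of $(1-\eta)\mathcal V$ are at distance at least $\eta\mu$. So these points define cosets at mutual distance at least $t$.

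With $\alpha=1$, the error probability is at most $\Pr(|Z|\ge t/2)$. As $\mathrm{SNR}\to\infty$, its exponent is asymptotic to $\mathrm{SNR}\,t^2/8$. This exceeds $E_*(R)\sim\mathrm{SNR}\,e^{-2R}/8$. ∎

## VI. Lattices That Are Only Good for Covering

Lemma 1 used smoothness. We now prove Theorem 3 without it, by giving two bounds whose ranges of $\alpha$ together cover $(0,1]$.

It suffices to treat two codewords, say $0$ and $v$. Let $\mathcal D$ be the $\Lambda$-periodic decision region of $0$. Put $a=1-\alpha$ and
$$e_0(x)=\Pr(ax+\alpha Z\notin\mathcal D),\qquad e_1(x)=\Pr(v+ax+\alpha Z\in\mathcal D).$$
Let $X$ be uniform on $\mathcal V$. Since $\mathcal V$ is symmetric, the two error probabilities are $\mathbb Ee_0(X)$ and $\mathbb Ee_1(X)$. Suppose both are at most $e^{-nE}$ along a subsequence, on which we may assume that $\alpha$ converges. We must show that $E\le\mathrm{SNR}/4-\kappa$, and may assume $E>\mathrm{SNR}/8$.

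For $0<\gamma<1$, let $W$ be the point of $\Lambda+v$ nearest to $(1-\gamma)X$. Put $X'=(1-\gamma)X-W$. Then $X'\in\mathcal V$, and its density is at most $(1-\gamma)^{-n}/\operatorname{vol}\mathcal V$.

By comparing volumes, $|X|=1+o(1)$ and $|X-W|\ge1-o(1)$ whp. Since $X-W=X'+\gamma X$ and $|X'|\le1+o(1)$, we have whp
$$2\langle X,X'\rangle\ge-\gamma-o(1)/\gamma.\tag{12}$$
Define $\alpha_0$ by $1/\alpha_0=2/\mathrm{SNR}+3/4$.

### A. The case $\lim\alpha\le\alpha_0$

By Markov's inequality, whp
$$e_0(X)\ \dot\le\ e^{-nE},\qquad e_1(X')\ \dot\le\ (1-\gamma)^{-n}e^{-nE}.$$
Thus $\mathcal D$ is a test between two Gaussian laws with means $aX$ and $W+aX'$. These means differ by $(\alpha-\gamma)X-\alpha X'$. Take $\gamma=\delta\alpha$. Provided $E+\log(1-\gamma)>0$, the Neyman–Pearson lemma gives
$$\sqrt E+\sqrt{E+\log(1-\delta\alpha)}\le\sqrt{\mathrm{SNR}/2}\;|(1-\delta)X-X'|+o(1).\tag{13}$$

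If $\alpha\to0$, the choice $\delta=1$ gives $E\le\mathrm{SNR}/8$, which we have excluded. Otherwise take $\delta$ small and fixed. By (12),
$$|(1-\delta)X-X'|^2\le1+(1-\delta)^2+\delta\alpha+o(1).$$
At $E=\mathrm{SNR}/4$, the left side of (13) then exceeds the right side by at least
$$\sqrt{\mathrm{SNR}}\,\delta\Big(\frac12-\frac\alpha{\mathrm{SNR}}-\frac\alpha4\Big)-O(\delta^2)-o(1)\ \ge\ \sqrt{\mathrm{SNR}}\,\frac{\delta\alpha_0}8-O(\delta^2)-o(1).$$
This is positive for a choice of $\delta$ that depends only on SNR. The required bound follows by continuity in $E$.

### B. The case $\lim\alpha>\alpha_0$

Here $K=a/\alpha\le2/\mathrm{SNR}-1/4$ for large $n$. Let $\gamma\to0$ slowly enough that the right side of (12) tends to zero. Put $X_0=X$ and $X_1=X-W$.

Both vectors have density at most $1/\operatorname{vol}\mathcal V$, since $X_1\bmod\Lambda$ determines $X$. Both have norm $1+o(1)$ whp, and (12) gives $|W|^2\le2+o(1)$ whp.

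Condition on these events and on an interval of width $1/n$ for $|W|$, chosen to have probability $\dot\ge1$. Passing to a subsequence, we have $|W|\to D\le\sqrt2$. The densities of $X_0$ and $X_1$ are now $\dot\le\varphi$, where $\varphi$ is the standard Gaussian density.

Fix a small $\omega>0$, and let
$$Y'=aX_0+\tfrac\alpha2W+a\omega G+\alpha Z=W+aX_1-\tfrac\alpha2W+a\omega G+\alpha Z.$$
The two expressions are symmetric in the codewords. We may therefore assume that $\Pr(Y'\notin\mathcal D)\ge1/2$.

Put $b^2=1+\omega^2$ and $\ell=K(b-1)$. Then $Y'=aT+\alpha Z'$, where
$$T=(X_0+\omega G)/b,\qquad Z'=Z+W/2+\ell T.$$

We use the following consequence of Gaussian concentration [12]. A random vector with density $\dot\le\varphi$ is whp within $o(1)$ of any given set of Gaussian measure $\dot\ge1$. In particular, this applies to any subset of $\mathcal V$ that has at least half of its volume. Three observations follow.

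First, $T$ has density $\dot\le\varphi$, and $e_0\le2e^{-nE}$ on half of $\mathcal V$. Since $K$ is bounded, an $o(1)$ displacement preserves this exponent. Hence $e_0(T)\ \dot\le\ e^{-nE}$ whp.

Second, $(T,Z')$ determines a list of size $e^{o(n)}$ that contains $W$ whp. For small $\omega$ there is $\zeta\in(0,1)$ with $\zeta^2b^2+4(1-\zeta)^2\sigma^2=1$. Then
$$\zeta bT+2(1-\zeta)(Z'-\ell T)=W+N,\qquad N=\zeta(X_1+\omega G)+2(1-\zeta)Z,$$
and $N$ has density $\dot\le\varphi$. For half of the points $x\in\mathcal V$, the ball $B(x,1+2\eta)$ contains $\dot\le(1+2\eta)^n$ lattice points, by Markov's inequality. So whp the same bound holds for $B(N,1+\eta)$, and this ball contains $0$. Let $\eta\to0$ slowly.

Third, put $\nu=\omega^2/b^2$, and let $\varphi_\sigma$ be the density of $Z$. Since $|X_0-W|\le1+o(1)$, the joint density of $(T,Z',W)$ at $(t,z',w)$ is
$$\dot\le\ \varphi(t)\,\Pr\big(|t/b+\sqrt\nu\,G-w|\le1+o(1)\big)\,\varphi_\sigma(z'-w/2-\ell t).\tag{14}$$
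Whp $|T|=1+o(1)$ and $\langle T,W\rangle=D^2/(2b)+o(1)$, and $Z$ is asymptotically orthogonal to $T$ and $W$. At such points
$$|t/b-w|^2=1+(D^2-1)\nu+o(1).$$
Bound the probability in (14) using $\mathbf 1\{|x|\le1\}\le e^{n(1-|x|^2)/2}$. The density (14) is then $\dot\le e^{n\Xi}\varphi(t)\varphi_\sigma(z')$, where
$$\Xi=\frac{\mathrm{SNR}}2\Big(\frac{D^2}4+\frac{\ell D^2}{2b}+\ell^2\Big)-\frac12\log(1+\nu)+\frac{(2-D^2)\nu}{2(1+\nu)}.$$

Sum over the list, and integrate over the event $at+\alpha z'\notin\mathcal D$. The first observation gives $1/4\ \dot\le\ e^{n\Xi}e^{-nE}$, so $E\le\Xi+o(1)$.

For small $\omega$, the quantity $\Xi$ increases with $D$ and with $K$. Substituting $D^2=2$ and $K=2/\mathrm{SNR}-1/4$ gives
$$E\le\frac{\mathrm{SNR}}4-\frac{\mathrm{SNR}}{16}\omega^2+O(\omega^4).$$
A small $\omega$ depending only on SNR completes the proof of Theorem 3. ∎

## VII. Conclusion

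With Voronoi shaping and a random dither, the mod-$\Lambda$ channel built on any covering-good sequence of lattices misses the expurgated exponent at every SNR. For smooth lattices, the known lower bound is exact at all rates when $\mathrm{SNR}\le8/3$, and at zero rate for every SNR, whatever the receiver. Theorem 2 shows that a complete determination of the remaining range would have to confront the exponential order of the sphere-packing density.

We do not know whether Theorem 1 extends to all lattices that are good for covering. For lattices that are not smooth, Theorem 3 covers mod-$\Lambda$ receivers only. Our converses do not address other shaping regions or a specially chosen fixed dither.

## Appendix A. Derivation of (2) for $R\le R_{\rm crit}$

Choose $\alpha$ so that
$$\frac{1-\alpha}\alpha=\frac1{\mathrm{SNR}\,(1-d_R^2/4)},$$
as in [6], and decode to the closest coset. The effective noise is $\alpha Z-(1-\alpha)X$, with $X$ uniform on $\mathcal V$. For a unit vector $e$, goodness for covering gives $\Pr(\langle X,e\rangle\ge u)\ \dot\le\ (1-u^2)^{n/2}$. The pairwise error exponent at distance $t$ is therefore at least
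$$F_\alpha(t)=\min_{0\le u<1}\Big\{-\tfrac12\log(1-u^2)+\frac{\mathrm{SNR}}{2\alpha^2}\big(t/2-(1-\alpha)u\big)_+^2\Big\}.$$

The function $F_\alpha$ is convex. Taking $u=t/2$ shows that $F_\alpha\le F$. Our choice of $\alpha$ makes this $u$ optimal at $t=d_R$, so $F_\alpha$ and $F$ are tangent there.

The derivative of $F(t)-\log t$ vanishes at $d_{\rm crit}$ and is positive beyond it. Hence the convex function $F_\alpha(t)-\log t$ attains its minimum over $t\ge e^{-R}$ at $d_R$.

Draw $2M$ independent uniform cosets, and delete those within distance $e^{-R-\eta}$ of another. The expected fraction deleted tends to zero. The expected union bound for the remaining cosets is
$$\dot\le\ M\int_{|w|\ge e^{-R-\eta}}e^{-nF_\alpha(|w|)}\,dw.$$
Letting $\eta\to0$ gives (2).

## Appendix B. Proof of (9)

Assume $z>0$ and put $u=z/k$. Then $u\le1$ and $z\le\min\{u,\frac12\}$. For $0\le x\le\frac12$,
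$$-\log(1-x)\le x+\tfrac12x^2+\tfrac35x^3.$$
Apply this with $x=z$ and with $x=z(1-u)/(1+u)$. The left side of (9), divided by $z$, is at most
$$\frac1{1+u}+\frac{z(1+\frac65z)(1+u^2)}{2(1+u)^2}.$$
The right side, divided by $z$, is at least $4/(4+u)$. It therefore suffices to show that
$$z\big(1+\tfrac65z\big)(1+u^2)(4+u)\le6u(1+u).$$
If $u\le\frac12$, use $z(1+\frac65z)\le\frac{16}{15}u(1+u)$ and $(1+u^2)(4+u)\le\frac{45}8$. If $u\ge\frac12$, use $z(1+\frac65z)\le\frac45$, $1+u^2\le\frac52u$ and $4+u\le3(1+u)$. ∎
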